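\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Td}{\dot{\mathcal{T}}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}

\title{A One-Derivative Proof of the Neural Tangent Kernel Formula\\ for Infinite Tree Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{soft tree} routes its input through differentiable splits, so an ensemble of soft trees has a neural tangent kernel. Kanoh and Sugiyama determined the limit of this \emph{Tree Neural Tangent Kernel} (TNTK) as the number of trees grows, first by induction on the depth and later by a reduction to rule sets. This paper gives a simpler proof, in which the gradient of a tree is never computed. Two trees of depth $d$ whose initial parameters have correlation $\rho$ produce outputs with covariance $\rho\,p(\rho)^d$, where $p(\rho)$ is the probability that the two inputs turn the same way at one node. The limiting TNTK is the derivative of this expression at $\rho=1$. The proof is self-contained, including the closed forms for the error function, and it also covers oblivious trees and trees of any shape.
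\end{abstract}

\section{Introduction}
Soft tree ensembles combine the branching structure of decision trees with the gradient-based training of neural networks \citep{kontschieder,frosst,popov}. This makes them accessible to the theory of the \emph{Neural Tangent Kernel} (NTK) \citep{jacot}. The main theorem of \citet[Theorem~1]{ks22} is an explicit formula for the NTK of infinitely many perfect binary trees at initialization. Their analysis of training, of hard splitting, and of deep trees starts from that formula.

Although the formula is short, its known proofs work with inner products of the gradients of the model, and they need either a recursion or an auxiliary model to organize the terms. The shape of the answer suggests a more direct route. It has the form $p^d+d\,p^{d-1}p'$, which is what the product rule gives for $\rho\,p(\rho)^d$ at $\rho=1$.

In this paper, we identify $\rho$ as the correlation between two initializations and turn this observation into a proof. The theorem and its extensions are due to Kanoh and Sugiyama, and the Gaussian facts we use are classical. Our contribution is the argument, which has the following features:
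\begin{itemize}[leftmargin=*]
\item \textbf{One covariance in place of the gradient calculation.}
The only quantity we compute for a tree is the covariance of two outputs. The contributions of nodes and leaves then appear together as one scalar derivative (Section~\ref{sec:tntk}).

\item \textbf{Closed forms without imported integrals.}
The two expectations in the formula are the distribution function and the density of a single planar Gaussian vector, both evaluated at the origin (Section~\ref{sec:tntk}).

\item \textbf{No separate argument for other architectures.}
The same covariance gives the known kernels for oblivious trees and for trees of arbitrary shape (Section~\ref{sec:other}).
\end{itemize}

\section{Background and related work}
We recall the model and the kernel, and then describe the earlier proofs and the sources of our tools.

\subsection{Soft tree}
Consider a perfect binary tree of depth $d\ge1$ with inputs in $\R^F$. Each internal node $n$ carries a vector $\bw_n\in\R^F$, and each of the $2^d$ leaves $\ell$ carries a value $v_\ell\in\R$. We collect these parameters in one vector $\bt=(\bw,\bm v)$. At node $n$, an input $\bx$ turns left with probability $\sigma(\bx^\top\bw_n)$ and right otherwise. The decision function $\sigma$, specified in Section~\ref{sec:setup}, satisfies $1-\sigma(z)=\sigma(-z)$. The output of the tree is the mean value of the leaf reached, which is therefore
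\begin{align}
 t(\bx,\bt)=\sum_{\ell}v_\ell\prod_{n\in A(\ell)}\sigma\bigl(s_{\ell,n}\,\bx^\top\bw_n\bigr).\label{eq:tree}
\end{align}
Here $A(\ell)$ is the set of internal nodes on the path from the root to $\ell$, and $s_{\ell,n}$ is $+1$ or $-1$ according as that path turns left or right at $n$.

\subsection{Neural tangent kernel}\label{sec:related}
The NTK of a model at inputs $\bx_i,\bx_j$ is the inner product of the gradients of the two outputs with respect to all trainable parameters \citep{jacot}. For soft tree ensembles, \citet{ks22} found its limit by induction on $d$, taking two Gaussian integrals from \citet{williams} and \citet{lee}. The simplest earlier proof that we know is that of \citet[Theorems~2 and~3]{ks23}. It first finds the kernel of a \emph{rule set}, a model made of single paths, and then shows that a tree has the same limiting kernel as the collection of its paths. That reduction rests on the independence of the leaf values and the symmetry of $\sigma$, and we use these two facts as well. \citet{ks24} extend the theory to axis-aligned splits.

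Our main tool expresses an expected inner product of gradients as a derivative with respect to a correlation. It is a case of the theorem of \citet{price}, and the proof we include is the usual description of the Ornstein--Uhlenbeck Dirichlet form by small increments \citep[see][]{bgl}. For neural kernels, such identities have been applied to one activation function at a time \citep{daniely,han}. The closest use that we know is by \citet{simon}. They observe that, for a bias-free network with one hidden layer and normalized inputs of correlation $c$, the NTK is $1+c\,\partial_c$ applied to the output covariance. We apply the identity to the entire parameter vector of a tree, which is what removes the need for its gradient. Viewing the probability of sharing a leaf as a kernel goes back to \citet{breiman}. The arcsine formula for a Gaussian quadrant is due to \citet{sheppard}, and representing an error function by added Gaussian noise is the standard device of probit models.

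\section{Setup}\label{sec:setup}
Our assumptions are those of \citet{ks22}. For a fixed $\alpha>0$, the decision function and its derivative are
\begin{align}
 \sigma(z)=\frac12+\frac12\operatorname{erf}(\alpha z),\qquad
 \dot\sigma(z)=\frac{\alpha}{\sqrt\pi}\,e^{-\alpha^2z^2}.\label{eq:sigma}
\end{align}
An ensemble of $M$ trees outputs $M^{-1/2}\sum_{m=1}^M t(\bx,\bt_m)$. At initialization, $\bt_1,\dots,\bt_M$ are independent standard Gaussian vectors. Different trees have no parameter in common, so the TNTK at initialization is
\begin{align}
 \widehat\Theta^{(d)}_0(\bx_i,\bx_j)=\frac1M\sum_{m=1}^M\bigl\langle\nabla t(\bx_i,\bt_m),\nabla t(\bx_j,\bt_m)\bigr\rangle,\label{eq:empirical}
\end{align}
where $\nabla$ is the gradient with respect to the parameters.

\section{Theoretical results}
\subsection{The limiting TNTK}\label{sec:tntk}
We first state the theorem and explain the argument. The complete proof is in Appendix~\ref{a:thm}.

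\begin{theorem}[\citealp{ks22}]\label{thm:tntk}
Fix $d\ge1$ and any $\bx_i,\bx_j\in\R^F$. With $\bu$ a standard Gaussian vector in $\R^F$, put
\[
 \Sigma_{ij}=\bx_i^\top\bx_j,\qquad
 \T=\E\bigl[\sigma(\bx_i^\top\bu)\,\sigma(\bx_j^\top\bu)\bigr],\qquad
 \Td=\E\bigl[\dot\sigma(\bx_i^\top\bu)\,\dot\sigma(\bx_j^\top\bu)\bigr].
\]
As $M\to\infty$, the random variable $\widehat\Theta^{(d)}_0(\bx_i,\bx_j)$ tends in probability to
\begin{align}
 \Theta^{(d)}(\bx_i,\bx_j)=2^d d\,\Sigma_{ij}\,\T^{d-1}\Td+(2\T)^d.\label{eq:tntk}
\end{align}
The two expectations have the values
\begin{align}
 \T&=\frac14+\frac1{2\pi}\arcsin\frac{\alpha^2\Sigma_{ij}}{\sqrt{(\alpha^2\Sigma_{ii}+\frac12)(\alpha^2\Sigma_{jj}+\frac12)}},\label{eq:T}\\
 \Td&=\frac{\alpha^2}{\pi\sqrt{(1+2\alpha^2\Sigma_{ii})(1+2\alpha^2\Sigma_{jj})-4\alpha^4\Sigma_{ij}^2}}.\label{eq:Tdot}
\end{align}
\end{theorem}

Take two trees whose corresponding parameters have correlation $\rho$. Send $\bx_i$ through the first and $\bx_j$ through the second. The leaf values they receive have covariance $\rho$ if they reach the same leaf, and covariance zero otherwise. To reach the same leaf they must turn the same way $d$ times. If $p(\rho)$ is the probability of doing so once, the covariance of the outputs is thus $\rho\,p(\rho)^d$. On the other hand, lowering $\rho$ from $1$ moves the parameters in an isotropic random direction, so the slope of this covariance at $\rho=1$ is the expected inner product of the gradients. Hence
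\[
 \Theta^{(d)}(\bx_i,\bx_j)=\frac{\mathrm d}{\mathrm d\rho}\Big|_{\rho=1}\rho\,p(\rho)^d .
\]
This is Equation~\eqref{eq:tntk}, because $p(1)=2\T$ and $p'(1)=2\Sigma_{ij}\Td$. Equations~\eqref{eq:T} and~\eqref{eq:Tdot} are read off from the angle of a wedge and the determinant of a $2\times2$ matrix.

\medskip\noindent
{\bf Comparison to the earlier proofs.}~
The proof of \citet{ks22} divides the kernel into four parts and proves three recursions, one of which needs a further induction for the output covariance. The proof of \citet{ks23} avoids induction. It still has to find the node and leaf contributions for an auxiliary model, and then transfer both to trees, where the gradient at a node involves every leaf below it. In the present proof, parameters are not divided into types, no partial derivative of a tree is calculated, and there is no recursion or transfer step. The single computation about trees is Equation~\eqref{eq:cov}. The one added ingredient is Lemma~\ref{lma:price}, which does not mention trees and is proved in a few lines. We also derive the two closed forms, which the earlier work quotes.

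\medskip\noindent
{\bf Remarks.}~
Lemma~\ref{lma:price} relies on the Gaussian initialization assumed in the theorem, whereas a direct gradient calculation could also handle other symmetric distributions. The error function matters only for Equations~\eqref{eq:T} and~\eqref{eq:Tdot}. The proof of Equation~\eqref{eq:tntk} works for any continuously differentiable $\sigma:\R\to[0,1]$ with bounded derivative and $\sigma(-z)=1-\sigma(z)$.

\subsection{Implications for other tree architectures}\label{sec:other}
In an \emph{oblivious tree}, all nodes at a given depth use one trainable vector \citep{popov}. Such sharing changes the formula for the gradient, and \citet[Theorem~3]{ks22} repeat their induction to handle it. It does not change the covariance of the outputs, so here it needs no new calculation. Unequal leaf depths only change the exponents.

\begin{corollary}[\citealp{ks22,ks23}]\label{cor:any}
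Replace the perfect binary tree by any finite binary tree, in which leaf $\ell$ has depth $d_\ell\ge1$. Allow internal nodes of a tree to share a trainable vector, provided that no two nodes on one root-to-leaf path do so. Then the TNTK at initialization tends in probability to
\begin{align}
 \sum_\ell\bigl(d_\ell\,\Sigma_{ij}\,\T^{d_\ell-1}\Td+\T^{d_\ell}\bigr).\label{eq:any}
\end{align}
In particular, oblivious trees of depth $d$ have the limit in Equation~\eqref{eq:tntk}.
\end{corollary}
The proof is in Appendix~\ref{a:cor}.

\section{Conclusion}
We have proved the formula for the limiting TNTK by differentiating the covariance of two correlated trees. In the product $\rho\,p(\rho)^d$, the derivative of the first factor gives the contribution of the leaves, and the derivative of the second gives that of the internal nodes. The covariance depends on an architecture only through the probability that two inputs reach the same leaf, which explains why ordinary and oblivious trees have the same limiting kernel.

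\begin{thebibliography}{99}
\bibitem[Bakry et~al.(2014)]{bgl}
D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[Breiman(2000)]{breiman}
L.~Breiman. Some infinity theory for predictor ensembles. Technical report, Department of Statistics, University of California, Berkeley, 2000.

\bibitem[Daniely et~al.(2016)]{daniely}
A.~Daniely, R.~Frostig, and Y.~Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem[Frosst and Hinton(2017)]{frosst}
N.~Frosst and G.~Hinton. Distilling a neural network into a soft decision tree. arXiv:1711.09784, 2017.

\bibitem[Han et~al.(2022)]{han}
I.~Han, A.~Zandieh, J.~Lee, R.~Novak, L.~Xiao, and A.~Karbasi. Fast neural kernel embeddings for general activations. In \emph{Advances in Neural Information Processing Systems}, 2022. arXiv:2209.04121.

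\bibitem[Jacot et~al.(2018)]{jacot}
A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In \emph{Advances in Neural Information Processing Systems}, 2018. arXiv:1806.07572.

\bibitem[Kanoh and Sugiyama(2022)]{ks22}
R.~Kanoh and M.~Sugiyama. A neural tangent kernel perspective of infinite tree ensembles. In \emph{International Conference on Learning Representations}, 2022. arXiv:2109.04983.

\bibitem[Kanoh and Sugiyama(2023)]{ks23}
R.~Kanoh and M.~Sugiyama. Analyzing tree architectures in ensembles via neural tangent kernel. In \emph{International Conference on Learning Representations}, 2023. arXiv:2205.12904.

\bibitem[Kanoh and Sugiyama(2024)]{ks24}
R.~Kanoh and M.~Sugiyama. Neural tangent kernels for axis-aligned tree ensembles. In \emph{International Conference on Machine Learning}, PMLR 235:23058--23081, 2024.

\bibitem[Kontschieder et~al.(2015)]{kontschieder}
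P.~Kontschieder, M.~Fiterau, A.~Criminisi, and S.~Rota Bul\`o. Deep neural decision forests. In \emph{IEEE International Conference on Computer Vision}, 2015.

\bibitem[Lee et~al.(2019)]{lee}
J.~Lee, L.~Xiao, S.~S. Schoenholz, Y.~Bahri, R.~Novak, J.~Sohl-Dickstein, and J.~Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1902.06720.

\bibitem[Popov et~al.(2020)]{popov}
S.~Popov, S.~Morozov, and A.~Babenko. Neural oblivious decision ensembles for deep learning on tabular data. In \emph{International Conference on Learning Representations}, 2020.

\bibitem[Price(1958)]{price}
R.~Price. A useful theorem for nonlinear devices having Gaussian inputs. \emph{IRE Transactions on Information Theory}, 4(2):69--72, 1958.

\bibitem[Sheppard(1899)]{sheppard}
W.~F. Sheppard. On the application of the theory of error to cases of normal distribution and normal correlation. \emph{Philosophical Transactions of the Royal Society A}, 192:101--167, 1899.

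\bibitem[Simon et~al.(2022)]{simon}
J.~B. Simon, S.~Anand, and M.~R. DeWeese. Reverse engineering the neural tangent kernel. In \emph{International Conference on Machine Learning}, 2022. arXiv:2106.03186.

\bibitem[Williams(1996)]{williams}
C.~K.~I. Williams. Computing with infinite networks. In \emph{Advances in Neural Information Processing Systems}, 1996.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:tntk}}\label{a:thm}
\begin{proof}
For a standard Gaussian vector $\bt$ and $\rho\in[0,1]$, write $\bt^\rho=\rho\,\bt+\sqrt{1-\rho^2}\,\bxi$, where $\bxi$ is an independent copy of $\bt$. Derivatives at $\rho=1$ are taken from the left. We use the following identity, proved in Section~\ref{a:lemma}.

\begin{lemma}\label{lma:price}
Let $g$ and $h$ be continuously differentiable functions whose gradients at every point $\bm z$ have norm at most $K(1+\|\bm z\|)$, for some constant $K$. Then
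\[
 \E\bigl\langle\nabla g(\bt),\nabla h(\bt)\bigr\rangle
 =\frac{\mathrm d}{\mathrm d\rho}\Big|_{\rho=1}\E\bigl[g(\bt)\,h(\bt^\rho)\bigr].
\]
\end{lemma}

The functions $t(\bx_i,\cdot)$ and $t(\bx_j,\cdot)$ satisfy this hypothesis, because Equation~\eqref{eq:tree} is linear in $\bm v$ and both $\sigma$ and $\dot\sigma$ are bounded. In particular, the i.i.d.\ summands in Equation~\eqref{eq:empirical} are integrable. By the law of large numbers and Lemma~\ref{lma:price}, their average tends in probability to $C'(1)$, where
\[
 C(\rho)=\E\bigl[t(\bx_i,\bt)\,t(\bx_j,\bt^\rho)\bigr].
\]

Put $\T_\rho=\E[\sigma(\bx_i^\top\bu)\,\sigma(\bx_j^\top\bu^\rho)]$. The pairs $(v_\ell,v_\ell^\rho)$ and $(\bw_n,\bw_n^\rho)$ are mutually independent, and $\E[v_\ell v^\rho_{\ell'}]$ equals $\rho$ for $\ell=\ell'$ and $0$ otherwise. Thus Equation~\eqref{eq:tree} gives
\begin{align}
 C(\rho)=\rho\sum_\ell\prod_{n\in A(\ell)}
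 \E\bigl[\sigma(s_{\ell,n}\,\bx_i^\top\bw_n)\,\sigma(s_{\ell,n}\,\bx_j^\top\bw_n^\rho)\bigr]
 =\rho\sum_\ell\T_\rho^{|A(\ell)|}=\rho\,(2\T_\rho)^d,\label{eq:cov}
\end{align}
where the signs disappear because $\pm(\bw_n,\bw_n^\rho)$ both have the law of $(\bu,\bu^\rho)$.

At $\rho=1$, the function $\T_\rho$ has value $\T$. Its derivative there is $\Sigma_{ij}\Td$, by Lemma~\ref{lma:price} applied to $g(\bu)=\sigma(\bx_i^\top\bu)$ and $h(\bu)=\sigma(\bx_j^\top\bu)$. The product rule yields
\[
 C'(1)=(2\T)^d+2^d d\,\T^{d-1}\,\Sigma_{ij}\Td,
\]
which is Equation~\eqref{eq:tntk}. Equations~\eqref{eq:T} and~\eqref{eq:Tdot} are proved in Section~\ref{a:closed}.
\end{proof}

\subsection{Proof of Lemma~\ref{lma:price}}\label{a:lemma}
\begin{proof}
Let $c(\rho)=\E[g(\bt)h(\bt^\rho)]$, which is finite because $g$ and $h$ grow at most quadratically. For $\rho<1$ put $\varepsilon=\sqrt{2(1-\rho)}$. The Gaussian pairs $(\bt,\bt^\rho)$ and $(\bt^\rho,\bt)$ have the same law, so expanding the product shows that
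\begin{align}
 \frac{c(1)-c(\rho)}{1-\rho}
 =\E\left[\frac{g(\bt^\rho)-g(\bt)}{\varepsilon}\cdot\frac{h(\bt^\rho)-h(\bt)}{\varepsilon}\right].\label{eq:increments}
\end{align}
As $\rho\uparrow1$, we have $(\bt^\rho-\bt)/\varepsilon=\sqrt{(1+\rho)/2}\;\bxi-\sqrt{(1-\rho)/2}\;\bt\to\bxi$. The two quotients on the right therefore tend to $\nabla g(\bt)^\top\bxi$ and $\bxi^\top\nabla h(\bt)$. By the mean value theorem, each has absolute value at most $K(1+\|\bt\|+\|\bxi\|)^2$. Dominated convergence gives $c'(1)=\E[\nabla g(\bt)^\top\bxi\bxi^\top\nabla h(\bt)]$. This is the claim, since $\bxi$ is independent of $\bt$ and $\E[\bxi\bxi^\top]=\bm I$.
\end{proof}

\subsection{Closed forms of the two expectations}\label{a:closed}
By Equation~\eqref{eq:sigma}, $\sigma$ and $\dot\sigma$ are the distribution function and the density of a centered Gaussian with variance $1/(2\alpha^2)$. Let $Z_i,Z_j$ have this law, independently of each other and of $\bu$. The vector $\bm Y=(Z_i-\bx_i^\top\bu,\;Z_j-\bx_j^\top\bu)$ is a centered Gaussian with the positive definite covariance matrix
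\[
 \bm\Lambda=\begin{pmatrix}\Sigma_{ii}+\frac1{2\alpha^2}&\Sigma_{ij}\\[2pt]\Sigma_{ij}&\Sigma_{jj}+\frac1{2\alpha^2}\end{pmatrix}.
\]
Conditioning on $\bu$ shows that its distribution function and its continuous density at $(a,b)$ are
\[
 \E\bigl[\sigma(a+\bx_i^\top\bu)\,\sigma(b+\bx_j^\top\bu)\bigr]
 \qquad\text{and}\qquad
 \E\bigl[\dot\sigma(a+\bx_i^\top\bu)\,\dot\sigma(b+\bx_j^\top\bu)\bigr].
\]
At the origin these equal $\T$ and $\Td$. Hence $\Td=1/(2\pi\sqrt{\det\bm\Lambda})$, which is Equation~\eqref{eq:Tdot}.

Next write $\bm Y=\bm\Lambda^{1/2}\bm G$ with $\bm G$ standard Gaussian in the plane. The rows of $\bm\Lambda^{1/2}$ make an angle $\arccos r$, where $r=\Lambda_{12}/\sqrt{\Lambda_{11}\Lambda_{22}}$. So both coordinates of $\bm Y$ are nonpositive exactly when $\bm G$ lies in a wedge with apex at the origin and angle $\pi-\arccos r=\frac\pi2+\arcsin r$. The direction of $\bm G$ is uniform, so $\T=\frac14+\frac1{2\pi}\arcsin r$, which is Equation~\eqref{eq:T}.\qed

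\section{Proof of Corollary~\ref{cor:any}}\label{a:cor}
\begin{proof}
Let $\bt$ list each distinct parameter of a tree once. The vectors along any one path are still independent, so the proof of Theorem~\ref{thm:tntk} applies up to the last equality of Equation~\eqref{eq:cov}. It gives $C(\rho)=\rho\sum_\ell\T_\rho^{d_\ell}$, whose derivative at $\rho=1$ is the expression~\eqref{eq:any}.
\end{proof}

\end{document}
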